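\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_3}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\U}{\mathsf{U}}

\title{Why Is the Cycle Task Hard for Transformers?\\
A Short Proof via Inner Products Modulo 3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does gradient descent fail to teach a Transformer the difference between
one long cycle and three short ones? Abbe, Bengio, Lotfi, Sandon and Saremi
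proved this failure as the formal instance of their \emph{globality barrier},
by estimating correlations between reordered products of permutations. This
paper gives a simpler proof. The label records whether an inner product
vanishes modulo~3, and rotating three tokens within each block of the input
shifts one of the two vectors. A random shift therefore makes the labels of
almost any two inputs exactly independent. From this fact we derive that:
(i)~population gradient descent with polynomial hyperparameters, any
differentiable loss, and either random rounding or gradient noise has advantage
at most $\poly(n)2^{-n/2}$, where the original argument gives
$\poly(n)2^{-n/12}$; (ii)~the advantage stays exponentially small for batches
of a sufficiently large polynomial size; (iii)~an agnostic scratchpad does not
change these bounds.
\end{abstract}

\section{Introduction}

A Transformer may be able to represent a function that training never finds.
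Abbe et al.~\cite{globality} conjecture that this happens whenever no bounded
set of tokens, even together with the token histogram, carries noticeable
information about the label. Their main theorem establishes the conjectured
failure for a connectivity problem. We first recall the problem, and then
explain where its hardness comes from.

\subsection{Composition along three strands}

Take $n$ layers of three vertices, arranged in a ring, and join each layer to
the next by a matching. The input lists the matchings in blocks such as
\begin{center}
\texttt{a\_0>b\_1; b\_0>c\_1; c\_0>a\_1;}
\end{center}
and the question is whether a walk once around the ring returns to its start.

\begin{definition}[Cycle task, {\cite[Theorem~1]{globality}}]\label{def:task}
Draw a directed cycle of length $3n$ with probability $2/3$, and three directed
cycles of length $n$ otherwise. Layer $0$ consists of three vertices spaced $n$
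apart in the first case, and of one vertex per cycle in the second. Layer $i$
consists of the vertices $i$ steps after these, with $i$ taken modulo $n$.
Independently in each layer, assign the names $a_i,b_i,c_i$ in uniformly random
order. The input $X$ has $n$ blocks followed by the query
\texttt{a\_0?b\_0?c\_0}, where block $i$ lists the edges leaving
$a_{i-1},b_{i-1},c_{i-1}$, in this order. The label is $Y=1$ for three cycles
and $Y=0$ for one.\footnote{Which class is called $1$ is immaterial, since the
loss will be arbitrary. Vertex names may be single tokens or be spelled out.}
\end{definition}

Always answering $0$ has accuracy $2/3$. Weak learning means reaching
$2/3+n^{-c}$ for some constant $c$.

\subsection{Hardness from symmetry}

A randomly initialized Transformer has no preferred order on its input
positions. Learning one target is thus as hard as learning any rearrangement of
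it, and we are free to pick the rearrangements. The proof in~\cite{globality}
exchanges adjacent blocks, which reorders a product of non-commuting
permutations. It finds the law of the resulting commutators, computes the
correlation between two rearranged targets, and applies a tensorized
Cauchy--Schwarz inequality to bound their correlation with an arbitrary
function. This suggests a question.
\begin{center}
\emph{Is there a rearrangement that acts linearly on the task?}
\end{center}
There is. We leave the blocks in place and rotate the three edge heads
\emph{inside} each block, so that the block above may become
\begin{center}
\texttt{a\_0>c\_1; b\_0>a\_1; c\_0>b\_1;}
\end{center}
In suitable coordinates the input is a pair of vectors $(\alpha,r)$ over $\F$,
the label is $\mathbf 1\{\langle\alpha,r\rangle=0\}$, and the rotations are the
translations $r\mapsto r+z$.

\subsection{Our contributions}

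\begin{itemize}[leftmargin=*]
\item We give a self-contained proof of the main theorem of~\cite{globality},
with a better exponent (Theorem~\ref{thm:main}). The commutator calculation,
the correlations between targets and the tensor inequality are all replaced by
one observation: two distinct vectors with first coordinate $1$ are linearly
independent.
\item We also cover the two extensions stated in~\cite{globality}:
\begin{itemize}[leftmargin=*]
\item Batches: the original paper sketches a bound of $n^{-\omega(1)}$ for
rounded weights and indicates that a variant handles noise. We prove an
exponentially small bound in both cases (Theorem~\ref{thm:batch}).
\item Agnostic scratchpads: the same proofs apply (Theorem~\ref{thm:scratch}).
\end{itemize}
\end{itemize}

\section{Results on the cycle task}

{\bf Prior literature.} The use of a learner's symmetries to prove lower bounds
goes back to Ng~\cite{ng}, and was developed for noisy gradient descent by Abbe
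and Boix-Adser\`a~\cite{nonuniv}. Comparing training on true labels with
training on random labels is a technique of Abbe and Sandon~\cite{AS}. Like the
proof in~\cite{globality}, ours uses both ideas. The closest work on the
combinatorial side is by Wang et al.~\cite{wang}, who prove a statistical query
lower bound for products in which input permutations alternate with hidden
ones. Our rotated targets have that shape. They construct a nearly orthogonal
subfamily, whereas for three strands and cyclic hidden permutations we can use
exact independence. Appendix~\ref{app:lit} gives further references.

\subsection{Defining the model and its training}

We make explicit the setting of~\cite[Theorem~1]{globality} and its footnotes.

\begin{definition}[T-regular network]
A T-regular network is a Transformer with $p=\poly(n)$ parameters and
bidirectional attention, whose weights and positional embeddings are
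initialized as i.i.d.\ Gaussians. Its output $N_w(x)$, for parameters
$w\in\mathbb R^p$, is read at a query token or by pooling over positions.
\end{definition}

Fix a differentiable loss $L$. Let $g(w;x,y)$ be the gradient of $L(y,N_w(x))$
in $w$, with each entry clipped to $[-B,B]$.\footnote{At a kink of an
activation function, we use backpropagation with any fixed value for the
derivative.} Fix also a rule, possibly randomized, that turns the output into
an answer, and let $h(w;x,y)$ be the probability that the answer on $x$ is $y$.
The population gradient, the accuracy and the advantage are
\[
G(w)=\E\,g(w;X,Y),\qquad A(w)=\E\,h(w;X,Y),\qquad
\adv(w)=\max\{A(w)-\tfrac23,\,0\}.
\]

\begin{definition}[Training]\label{def:train}
Population gradient descent starts at the initialization $W_0$ and sets
$W_{t+1}=\U_t(W_t,G(W_t))$ for $0\le t<T$. The random update $\U_t$ has
learning rate $\eta_t>0$, uses fresh independent randomness in each coordinate,
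and is of one of two kinds.
\begin{enumerate}
\item Rounding: $\U_t(w,\gamma)$ is $w-\eta_t\gamma$ rounded to a grid with
gaps at least $\tau$. A number $u$ between consecutive grid points $u_-<u_+$
goes to $u_+$ with probability $(u-u_-)/(u_+-u_-)$, and otherwise to $u_-$.
Numbers beyond the grid go to its nearest end, and $W_0$ may be rounded too.
Put $\kappa=\max_t\eta_t/\tau$.
\item Noise: $\U_t(w,\gamma)=w-\eta_t(\gamma+\xi)$, where the entries of $\xi$
are i.i.d.\ with a unimodal density bounded by $\kappa$. For
$\mathcal N(0,\tau^2)$ noise one can take $\kappa=1/\tau$.
\end{enumerate}
The hyperparameters are polynomial if $T,B,\kappa\le\poly(n)$.
\end{definition}

As in~\cite{power}, logarithmically many bits of precision means
$1/\tau\le\poly(n)$. We write $M=\kappa BpT$.

\subsection{Transformers fail on the cycle task: formal results}

\begin{theorem}\label{thm:main}
A T-regular network trained on the cycle task by population gradient descent,
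with any differentiable loss, satisfies
\[
\E\,\adv(W_T)\le(1+2M)\,2^{-n/2}.
\]
In particular, with polynomial hyperparameters it fails to weakly learn.
\end{theorem}

The proof is in Appendix~\ref{app:proof}.

\begin{remark}
By Markov's inequality, the probability of reaching accuracy $2/3+n^{-c}$ is
also exponentially small. The corresponding statement about the loss is given
in Remark~\ref{rem:loss}.
\end{remark}

\subsection{Batches and agnostic scratchpads do not help}

Batch gradient descent replaces $G(w)$ at step $t$ by the average
$\widehat G_t(w)$ of $g(w;\cdot,\cdot)$ over $m$ i.i.d.\ samples. The batches
are independent of the initialization and of the randomness in the updates.
They may overlap with each other, or coincide.

\begin{theorem}\label{thm:batch}
With polynomial hyperparameters and batch size $m\ge72nM^2$, batch gradient
descent satisfies $\E\,\adv(W_T)=O(2^{-n/2})$.
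\end{theorem}

A network with an agnostic scratchpad samples polynomially many tokens, one at
a time, and appends them to its input. The last token is its output. The
scratchpad is not supervised: the loss on $(x,y)$ is the loss of that output,
averaged over the sampling.

\begin{theorem}\label{thm:scratch}
Theorems~\ref{thm:main} and~\ref{thm:batch} hold for T-regular networks with an
agnostic scratchpad.
\end{theorem}

These two results are proved in Appendices~\ref{app:batch}
and~\ref{app:scratch}.

\section{Conclusion}

The three-strand cycle task is an inner product modulo~3 in which the
Transformer's own symmetry hides a shift of one vector. The lower bound then
follows from a second moment computation and a comparison with random labels.
The argument uses the layered format of the input. It does not settle the
general globality conjecture of~\cite{globality}, and a natural next step is to
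look for similar linear symmetries in other tasks of high globality.

\appendix

\section{Further related literature}\label{app:lit}

\paragraph{Products of permutations.}
The description of $S_3$ by affine maps of $\F$ is classical and is also used
in~\cite{globality}, there to compute commutators. Splitting such a product
into running signs and a signed sum is an instance of the decompositions that
Liu et al.~\cite{liu} use to simulate solvable automata with shallow
Transformers. Giapitzakis et al.~\cite{semi} obtain statistical query lower
bounds for semiautomata from the representation theory of symmetric groups.

\paragraph{Pairwise independence and gradients.}
Lemma~\ref{lem:shift} is the standard second moment argument for linear
hashing~\cite{CW}, in the spirit of Lindsey's lemma for inner products
(see~\cite{CG}). Orthogonal or pairwise independent targets are known to make
statistical queries and gradients uninformative~\cite{kearns,SSS,takhanov}.
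The quantity bounded in that lemma is a form of the $G$-alignment
of~\cite{nonuniv}, which Pozdnyakov~\cite{mobius} studies for translation
groups in another setting. Our contribution is to locate this structure among
the token symmetries of the cycle task.

\paragraph{Large batches.}
Abbe et al.~\cite{power} simulate large-batch gradient descent by statistical
queries. We use a direct change of measure, which resembles max-information
arguments in adaptive data analysis~\cite{dwork}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We first write the label as an inner product and show that no fixed function
correlates with a random shift of it. Training on random labels keeps the law
of the weights symmetric under shifts, so at those weights the true labels have
almost no effect on the gradient. The two training runs therefore stay
together.

Identify the letters $a,b,c$ with $0,1,2\in\F$. Block $i$ then describes a
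permutation $\sigma_i$ of $\F$, and its three edge heads are
$\sigma_i(0),\sigma_i(1),\sigma_i(2)$. For $z\in\F^n$, let $x+z$ be the input
obtained from $x$ by rotating these heads so that $\sigma_i(u)$ is replaced by
$\sigma_i(u+z_i)$. This is a permutation of token positions that depends only
on $z$ and fixes the query.

\begin{lemma}\label{lem:ip}
Inputs correspond bijectively to pairs $(\alpha,r)$ with
$\alpha\in\{1\}\times\{\pm1\}^{n-1}$ and $r\in\F^n$. In these coordinates $X$
is uniform, the label is $Y(\alpha,r)=\mathbf 1\{\langle\alpha,r\rangle=0\}$,
and $(\alpha,r)+z=(\alpha,r+z)$.
\end{lemma}

\begin{proof}
The layers are named independently, so the partial products
$\sigma_i\circ\dots\circ\sigma_1$ for $i<n$ are uniform and independent, also
given the full product. The full product is the identity if $Y=1$ and a uniform
$3$-cycle if $Y=0$, so it is a uniform translation of $\F$. Hence $X$ is
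uniform among the tuples whose product is a translation.

Write $\sigma_i(u)=s_i(u+r_i)$, with unique $s_i=\pm1$ and $r_i\in\F$, and put
$\alpha_i=s_is_{i+1}\cdots s_n$. The map $s\mapsto\alpha$ is a bijection of
$\{\pm1\}^n$, and
\[
\sigma_n\circ\dots\circ\sigma_1(u)=\alpha_1u+\langle\alpha,r\rangle .
\]
This is a translation exactly when $\alpha_1=1$, and the identity exactly when
also $\langle\alpha,r\rangle=0$. Replacing $u$ by $u+z_i$ in $\sigma_i$ adds
$z_i$ to $r_i$ and keeps $s_i$.
\end{proof}

Let $f(x)=Y(x)-\frac13$. From now on, $\E_z$ averages over uniform $z\in\F^n$.

\begin{lemma}\label{lem:shift}
For every function $\varphi$ from inputs to $[-1,1]$,
\[
\E_z\Big[\big(\E_X[f(X+z)\varphi(X)]\big)^2\Big]\le2^{-n}.
\]
\end{lemma}

\begin{proof}
Let $X=(\alpha,r)$ and $X'=(\alpha',r')$ be independent inputs. The left side
equals
\[
\E_{X,X'}\Big[\varphi(X)\varphi(X')\;\E_z[f(X+z)f(X'+z)]\Big].
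\]
If $\alpha\ne\alpha'$, the two vectors are linearly independent, since both
start with $1$. Then $(\langle\alpha,r+z\rangle,\langle\alpha',r'+z\rangle)$ is
uniform on $\F^2$, and the inner expectation is $0$. As $|f|\le\frac23$, the
total is at most
$\frac49\Prob(\alpha=\alpha')=\frac49\,2^{1-n}\le2^{-n}$.
\end{proof}

Now let $P_z$ be the permutation of the coordinates of $w$ that moves the
positional embeddings as $x\mapsto x+z$ moves the tokens. When tokens and their
positional embeddings move together, a bidirectional Transformer only permutes
its hidden states. Thus $N_{P_zw}(x+z)=N_w(x)$. Differentiating, and noting
that entrywise clipping commutes with $P_z$, we get
\begin{equation}\label{eq:sym}
h(P_zw;x+z,y)=h(w;x,y),\qquad g(P_zw;x+z,y)=P_z\,g(w;x,y).
\end{equation}
Call a random parameter vector $V$ \emph{symmetric} if $P_zV$ has the law of
$V$ for every $z$. The initialization $W_0$ is symmetric.

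Let $Y^*$ be a $\mathrm{Bernoulli}(1/3)$ label independent of $X$, and define
$G^*$ and $A^*$ like $G$ and $A$, with $Y^*$ in place of $Y$. Then
$A^*\le\frac23$. Also $G^*(P_zw)=P_zG^*(w)$, by~\eqref{eq:sym} and the
uniformity of $X+z$.

\begin{corollary}\label{cor:sym}
If $V$ is symmetric, then
\[
\E\|G(V)-G^*(V)\|_2^2\le4B^2p\,2^{-n}
\qquad\text{and}\qquad
\E\,\adv(V)\le2^{-n/2}.
\]
\end{corollary}

\begin{proof}
Since labels are binary,
$(G-G^*)(w)=\E_X[f(X)(g(w;X,1)-g(w;X,0))]$. Evaluate this at $P_zw$, substitute
$X+z$ for $X$, and use~\eqref{eq:sym}:
\[
(G-G^*)(P_zw)=P_z\,\E_X\big[f(X+z)\big(g(w;X,1)-g(w;X,0)\big)\big].
\]
Each entry of the difference on the right is bounded by $2B$, so
Lemma~\ref{lem:shift} gives $\E_z\|(G-G^*)(P_zw)\|_2^2\le4B^2p\,2^{-n}$ for
every $w$. Averaging over $w=V$ proves the first bound. The same computation
with $h$ gives $\E(A(V)-A^*(V))^2\le2^{-n}$. The second bound follows because
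$\adv\le|A-A^*|$.
\end{proof}

It remains to compare the two training runs.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both kinds of update satisfy, in total variation distance,
\begin{equation}\label{eq:stab}
\TV\big(\U_t(w,\gamma),\U_t(w,\gamma')\big)\le\kappa\|\gamma-\gamma'\|_1 .
\end{equation}
Indeed, by independence it is enough to change one entry of $\gamma$ by $d>0$.
For rounding, moving a number within a gap transfers probability between its
ends at rate at most $1/\tau$, and the number moves by $\eta_td$. For noise,
each superlevel set of the density is an interval, so a shift by $d$ uncovers
length at most $d$ of it. Integrating over levels in $[0,\kappa]$ gives
$\kappa d$.

Train on random labels: set $V_0=W_0$ and $V_{t+1}=\U_t(V_t,G^*(V_t))$. Every
$V_t$ is symmetric, because $G^*$ commutes with $P_z$ and $\U_t$ treats all
coordinates alike. Comparing both $W_{t+1}$ and $V_{t+1}$ with
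$\U_t(V_t,G(V_t))$, we obtain from~\eqref{eq:stab} that
\[
\TV(W_{t+1},V_{t+1})\le\TV(W_t,V_t)+\kappa\,\E\|G(V_t)-G^*(V_t)\|_1 .
\]
By Corollary~\ref{cor:sym} and Cauchy--Schwarz, the last term is at most
$2\kappa Bp\,2^{-n/2}$. Summing over $t$ and using $0\le\adv\le1$,
\[
\E\,\adv(W_T)\le\E\,\adv(V_T)+\TV(W_T,V_T)\le(1+2M)\,2^{-n/2}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:loss}
The network does not beat the best constant output in loss either. Suppose that
$L\ge0$ and that $L_*=\inf_q\E\,L(Y^*,q)$ is positive. The proof used only that
$h$ takes values in $[0,1]$, satisfies~\eqref{eq:sym}, and has
$A^*\le\frac23$. These properties hold for
\[
h(w;x,y)=1-\min\{1,\,L(y,N_w(x))/(3L_*)\}.
\]
For the last one, fix $w$ and $x$. The minimum has mean at least $\frac13$ over
$y=Y^*$: either it equals $1$ for one of the labels, each of which has
probability at least $\frac13$, or no truncation occurs and the definition of
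$L_*$ applies. Since $L\ge3L_*(1-h)$, we conclude that
$\E\,L(Y,N_{W_T}(X))\ge L_*\big(1-3(1+2M)2^{-n/2}\big)$.
\end{remark}

\subsection{Extension to batches}\label{app:batch}

Sampling errors are only polynomially small, so we compare probabilities by
their ratio instead of their difference. We widen each step of the random-label
run just enough to dominate the true step.

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Put $\delta=1/(3\kappa pT)$. For scalars $w$ and $\gamma$, let
$k_t(w,\gamma;\cdot)$ be the density of one updated coordinate, with respect to
counting measure for rounding and Lebesgue measure for noise. Its envelope
\[
\bar k_t(w,\gamma;v)=\sup_{|\gamma'-\gamma|\le\delta}k_t(w,\gamma';v)
\]
has total mass at most $1+3\kappa\delta=1+1/(pT)$. For rounding,
$w-\eta_t\gamma'$ ranges over an interval shorter than $\tau$, so at most three
grid points can be reached, and each gains probability at most $\kappa\delta$.
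For noise, each superlevel interval of the noise density grows by $2\delta$,
which adds mass at most $2\kappa\delta$.

Set $V_0=W_0$. Given $V_t=w$, draw the coordinates of $V_{t+1}$ independently,
the $j$th with density proportional to $\bar k_t(w_j,G^*(w)_j;\cdot)$. As
before, every $V_t$ is symmetric. It is also independent of the batches.

Fix the batches, and call $w$ \emph{$t$-bad} if
$\|\widehat G_t(w)-G^*(w)\|_\infty>\delta$. From a point that is not $t$-bad,
the transition density of $W$ at step $t$ is at most
$(1+1/(pT))^p\le e^{1/T}$ times that of $V$. Stop each path at the first $t<T$
at which it is $t$-bad, or at $T$ if there is none. Multiplying the transition
densities shows that the law of the stopped path of $W$ is at most $e$ times
that of $V$. Bound the advantage by $1$ on paths that stop early, and average
over the batches, to get
\begin{equation}\label{eq:dom}
\E\,\adv(W_T)\le e\Big(\E\,\adv(V_T)+\sum_{t<T}\Prob(V_t\text{ is $t$-bad})\Big).
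\end{equation}

If $V_t$ is $t$-bad, then some entry of $G-G^*$ or of $\widehat G_t-G$ exceeds
$\delta/2$ in absolute value at $V_t$. For the first event we use
Corollary~\ref{cor:sym} and Markov's inequality. For the second we condition on
$V_t$ and use Hoeffding's inequality~\cite{hoeffding}: an average of $m$
i.i.d.\ variables in $[-B,B]$ is more than $u$ from its mean with probability
at most $2e^{-mu^2/(2B^2)}$. Since $B/\delta=3M$ and $m\ge72nM^2$,
\[
\Prob(V_t\text{ is $t$-bad})
\le\frac{16B^2p}{\delta^2}\,2^{-n}+2p\,e^{-m\delta^2/(8B^2)}
\le p\,(144M^2+2)\,2^{-n}.
\]
By Corollary~\ref{cor:sym}, the right side of~\eqref{eq:dom} is therefore at
most $e\,2^{-n/2}+\poly(n)2^{-n}$.
\end{proof}

\subsection{Extension to agnostic scratchpads}\label{app:scratch}

\begin{proof}[Proof of Theorem~\ref{thm:scratch}]
The architecture entered the proofs only through~\eqref{eq:sym} and the
symmetry of $W_0$. The map $P_z$ fixes the positional embeddings of the
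scratchpad. So after any partial scratchpad, the next token has the same law
under $(P_zw,x+z)$ as under $(w,x)$, whether or not the scratchpad positions
are causally masked. By induction the final output has the same law. The answer
probabilities and the averaged loss thus agree, and differentiating the latter
gives~\eqref{eq:sym}.
\end{proof}

\end{document}
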